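# One Semiring for All Orders: Completeness of Forward Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to a polynomial, how large a linear model must be if the same parameters are to serve every order of its variables. Suppose that a function of $n$ discrete variables is a tensor train of bond dimension at most $r$ in each of the $n!$ orders, with unrelated parameters for different orders. We prove that a single family of matrices of size at most $r^{3.17}$ computes it exactly in all orders. Hence one polynomial-dimensional semiring computes the expectation of a query on all smooth decomposable circuits if and only if all cut ranks of the query are polynomial. It also follows that a linear any-order autoregressive model needs at most $(n+1)r^{3.17}$ states. Neither the factor $n$ nor a superlinear dependence on $r$ can be avoided. Finally, if a relative $L^2$ error $\varepsilon$ is allowed, the matrices can be chosen to commute, with size polynomial in $r/\varepsilon$ and independent of $n$. This settles the approximate form of the question whether any-order read-once algebraic branching programs can be made commutative. Exact commutative simulation remains open.

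**Keywords:** forward algorithm, expectation semiring, probabilistic circuit, any-order autoregressive model, tensor train

## 1. Introduction

In this paper, we compare two senses in which a model can be indifferent to the order of its variables. In the weak sense, every order admits a small model. In the strong sense, one small model works for every order.

The strong sense is the one used in inference. To compute the expectation of a query $f$, one evaluates a probabilistic circuit over a semiring designed for $f$, and the semiring does not depend on how the circuit groups the variables. Expectation semirings (Eisner, 2002; Li and Eisner, 2009) are the standard examples, and Azuma et al. (2017) build further examples by tensor products of commutative semialgebras. Vergari et al. (2021) study omni-compatible circuits, which can be multiplied with every smooth decomposable circuit. These constructions give sufficient conditions on $f$. They do not say which queries have a small semiring. The same distinction arises for any-order autoregressive models (Uria et al., 2014), which share parameters among all orders.

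The weak sense has a simple description: the function has small rank across every bipartition of its variables. Such functions are studied as any-order read-once oblivious algebraic branching programs (Forbes et al., 2014) and as matrix product states under permutations (Florido-Llinàs et al., 2024). We consider two questions about them.

1. Can the $n!$ small models always be merged into one small model?
2. Can the merged model be chosen with commuting matrices?

Ramya and Tengse (2022) compare any-order and commutative programs and leave the second question open. The first is the same question with commutativity dropped, and to our knowledge it was also open. Bhargava and Tengse (2024) construct small commutative programs under the stronger hypothesis of a small space of partial derivatives. Florido-Llinàs et al. (2024) obtain sums of few product states under additional hypotheses such as translation invariance or injectivity. For general functions with alphabet size $m$ and cut ranks at most $r$, low-support concentration (Agrawal et al., 2013; Forbes et al., 2014) leads to states indexed by assignments to $O(\log r)$ variables. This gives only $(nm)^{O(\log r)}$ states, even for the first question.

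Our approach to both questions is to split the variables at random into two parts and to model each part while holding the other in reserve. In the exact setting, the reserve makes all but polynomially many of the low-support states redundant. In the approximate setting, contracting the reserve produces tensors that are nearly of logarithmic degree around a product tensor. A tensor product then joins the two models.

We make three contributions. First, we answer the first question with a polynomial bound that depends neither on $n$ nor on the alphabets (Theorem 1). This characterizes the queries with small expectation semirings. Second, we give polynomially related upper and lower bounds for linear any-order autoregressive models (Theorem 2). Third, we answer the second question up to error $\varepsilon$, at a cost polynomial in $r/\varepsilon$ (Theorem 3). We do not answer it for $\varepsilon=0$.

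Section 2 treats exact realizations, Section 3 treats commutative realizations, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Order-free Realizations

### 2.1 Cut Ranks and Forward Algorithms

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Let $X_1,\dots,X_n$ be finite sets, and let $f\colon X_1\times\dots\times X_n\to\mathbb F$ be nonzero. Throughout, $\gamma=\log_2 3$, so $2\gamma<3.17$.

**Definition 1 (Cut Rank).** For $T\subseteq[n]$, let $r_T$ be the rank of the matrix $\bigl(f(x_T,x_{[n]\setminus T})\bigr)$. Put $r(f)=\max_T r_T$.

The least bond dimension of a tensor train for $f$ in a given order is the largest $r_T$ over the prefixes $T$ of that order (Nisan, 1991; Oseledets, 2011). Thus $r(f)$ is the cost of the worst order.

**Definition 2 (Realization).** An *order-free realization* of $f$ of width $d$ consists of a row vector $u$, a column vector $v$, and $d\times d$ matrices $M_i(x)$ for $i\in[n]$ and $x\in X_i$, such that
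$$f(x)=u\,M_{\pi(1)}(x_{\pi(1)})\cdots M_{\pi(n)}(x_{\pi(n)})\,v$$
for every $x$ and every permutation $\pi$. It is *commutative* if all its matrices commute. We write $w(f)$ and $c(f)$ for the least widths of an order-free and a commutative realization.

Reading $T$ first shows that $r(f)\le w(f)\le c(f)$.

One may equally use elements $a_i(x)$ of a unital associative algebra, followed by a linear functional. An algebra of dimension $d$ gives width $d$ through its regular representation, and a realization of width $d$ lives in an algebra of dimension at most $d^2$. These algebras are the semirings considered in this paper.

**Example 1 (Expectation Semiring).** The query $\sum_i\phi_i(x_i)$ is the upper right entry of the product of the commuting matrices $\left(\begin{smallmatrix}1&\phi_i(x_i)\\0&1\end{smallmatrix}\right)$.

**Example 2 (Determinant).** Let $X_i=[n]$. Let $f(x)$ be the sign of $x$ if $x$ is a permutation, and $0$ otherwise. Then $r_T=\binom n{|T|}$. The exterior algebra computes $f$ in any fixed order. It is not an order-free realization, because exchanging two factors changes the sign.

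**Lemma 1 (Composition).** Let $s$ be $w$ or $c$. Then $s(\lambda f+\lambda' g)\le s(f)+s(g)$. If $f$ and $g$ have disjoint sets of variables, then $s(f\otimes g)\le s(f)s(g)$.

*Proof.* Use direct sums for the first claim. For the second, use $M_i\otimes I$ on the variables of $f$ and $I\otimes M'_i$ on those of $g$. ∎

The second construction is the matrix form of the tensor product of semialgebras used by Azuma et al. (2017).

A *smooth decomposable circuit* is a directed acyclic graph whose leaves are univariate functions. Its inner nodes are weighted sums of children with equal sets of variables, or products of children with disjoint sets of variables. Its root involves all $n$ variables. The *forward algorithm* for $(u,M,v)$ replaces each leaf $\ell(x_i)$ by $\sum_x\ell(x)M_i(x)$, evaluates the circuit with any ordering of the children of each product, and returns $uYv$, where $Y$ is the value at the root.

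**Lemma 2.** The forward algorithm returns $\sum_xp(x)f(x)$ for every smooth decomposable circuit $p$ if and only if $(u,M,v)$ is an order-free realization of $f$.

*Proof.* By distributivity, $Y$ is a linear combination of products of leaves, with the same coefficients as in the scalar circuit. Each product contains every variable once. For an order-free realization, the product with leaves $\ell_1,\dots,\ell_n$ contributes $\sum_xf(x)\prod_i\ell_i(x_i)$, whatever its order. For the converse, take a single product of indicator leaves. ∎

### 2.2 Pivots and the Core of a Partition

The goal of this subsection is to prove that $w(f)\le r(f)^{2\gamma}$.

Let $V_i$ be the vector space with basis $X_i$, and put $V_T=\bigotimes_{i\in T}V_i$. Tensor factors are identified by their labels, not by their written order. Regard $f$ as a linear form on $V_{[n]}$, and define
$$I_T=\{y\in V_T: f(y\otimes y')=0\text{ for all }y'\in V_{[n]\setminus T}\}.$$
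Then $\dim V_T/I_T=r_T$, and
$$I_T\otimes V_i\subseteq I_{T\cup\{i\}}\qquad(i\notin T).\tag{1}$$

Choose a basis $e_{i,0},\dots,e_{i,|X_i|-1}$ of each $V_i$. An *index* is a tuple $\mu\in\prod_i\{0,\dots,|X_i|-1\}$. Indices are ordered lexicographically, and $\operatorname{supp}\mu=\{i:\mu_i\ne0\}$. When $\operatorname{supp}\mu\subseteq T$, write $e_\mu^T=\bigotimes_{i\in T}e_{i,\mu_i}$.

**Definition 3 (Pivot).** An index $\mu$ supported in $T$ is a *pivot of $T$* if
$$e_\mu^T\notin I_T+\operatorname{span}\{e_\nu^T:\nu<\mu,\ \operatorname{supp}\nu\subseteq T\}.$$
Let $D_T$ be the set of pivots of $T$, so that $|D_T|=r_T$. A set of indices is *closed* if it is preserved by setting any coordinate to $0$. The bases are *admissible* if every $D_T$ is closed.

The next lemma is a version of the theorem on generic initial ideals (Bayer and Stillman, 1987); compare the cone-closed bases of Forbes et al. (2018). The one after it is a variant of a folklore inequality for down-sets. We prove both in the forms we need.

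**Lemma 3.** There is a nonzero polynomial $\Delta$ in the vectors $e_{i,a}$, homogeneous in each of them, such that they form admissible bases whenever $\Delta(e)\ne0$.

**Lemma 4.** Every closed set $D$ satisfies $\sum_{\mu\in D}2^{|\operatorname{supp}\mu|}\le|D|^\gamma$.

Fix admissible bases. Each $D_T$ is small, but their union may be large. We therefore keep only the indices that remain pivots after a reserve $B$ is added to their support.

**Definition 4 (Core).** For $A\subseteq[n]$ and $B=[n]\setminus A$, the *core of $A$* is
$$\mathcal C_A=\{\mu:\mu\in D_{B\cup\operatorname{supp}\mu}\}.$$

We bound its size by a sampling argument in the style of Clarkson and Shor (1989).

**Lemma 5.** For uniformly random subsets $A$ and $T$ of $[n]$, we have $\mathbb E_A|\mathcal C_A|\le\mathbb E_T\,r_T^\gamma$.

*Proof.* Send a pair $(A,\mu)$ with $\mu\in\mathcal C_A$ to the triple $(T,\mu,S)$, where $T=B\cup\operatorname{supp}\mu$ and $S=T\setminus B$. This is a bijection onto the triples with $\mu\in D_T$ and $S\subseteq\operatorname{supp}\mu$. Its inverse is given by $B=T\setminus S$. By Lemma 4,
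$$\sum_A|\mathcal C_A|=\sum_T\sum_{\mu\in D_T}2^{|\operatorname{supp}\mu|}\le\sum_Tr_T^\gamma.\qquad∎$$

The core provides enough states to read the variables of $A$ in any order.

**Lemma 6.** There are matrices $M_i(x)$ of size $|\mathcal C_A|$ for $i\in A$, a column vector $v$, and row vectors $u(y)$ for $y\in V_B$, such that
$$u(y)\prod_{i\in U}M_i(x_i)\;v=f\bigl(y\otimes x_U\otimes e_0^{A\setminus U}\bigr)$$
for every $y$, every $U\subseteq A$, every $x_U$, and every ordering of the product.

**Theorem 1 (One Realization for All Orders).** Every nonzero $f$ satisfies
$$r(f)\le w(f)\le\bigl(\mathbb E_T\,r_T^\gamma\bigr)^2\le r(f)^{2\gamma}.$$

*Proof.* By Lemma 5, some partition $(A,B)$ has $|\mathcal C_A|+|\mathcal C_B|\le2\,\mathbb E_Tr_T^\gamma$. Hence $|\mathcal C_A||\mathcal C_B|\le(\mathbb E_Tr_T^\gamma)^2$.

The form $f$ pairs $V_A/I_A$ and $V_B/I_B$ nondegenerately. Let $y'_j\in V_A$ and $y_j\in V_B$ represent dual bases. Then
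$$f(\alpha\otimes\beta)=\sum_jf(\alpha\otimes y_j)\,f(y'_j\otimes\beta)\qquad(\alpha\in V_A,\ \beta\in V_B).$$

Apply Lemma 6 to $A$ and to $B$, obtaining $(u_A,M^A,v_A)$ and $(u_B,M^B,v_B)$. Put $M_i=M_i^A\otimes I$ for $i\in A$ and $M_i=I\otimes M_i^B$ for $i\in B$. Put $u=\sum_ju_A(y_j)\otimes u_B(y'_j)$ and $v=v_A\otimes v_B$. For every $U\subseteq[n]$ and every ordering, we obtain
$$u\prod_{i\in U}M_i(x_i)\;v=f\bigl(x_U\otimes e_0^{[n]\setminus U}\bigr).\tag{2}$$
Taking $U=[n]$ proves the upper bound. ∎

**Corollary 1 (Completeness of Forward Algorithms).** The least dimension of an algebra whose forward algorithm computes $\sum_xp(x)f(x)$ on all smooth decomposable circuits $p$ lies between $r(f)$ and $r(f)^{4\gamma}$.

*Proof.* Combine Lemma 2, Theorem 1, and the correspondence between algebras and matrices after Definition 2. ∎

### 2.3 Any-order Autoregressive Models

An autoregressive model must also make predictions before it has read every variable. For a probability distribution $p$, let $\operatorname{ar}(p)$ be the least width of a family $(u,M,v)$ such that
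$$u\prod_{i\in U}M_i(x_i)\;v=p(x_U)$$
for every $U$, every $x_U$, and every ordering. Here $p(x_U)$ is the marginal probability. This is an observable operator model (Jaeger, 2000) whose observations may arrive in any order. In state $z$, it gives $x_i$ the conditional probability $zM_i(x_i)v/(zv)$, and it moves to $zM_i(x_i)$ after observing $x_i$.

**Theorem 2 (Cost of Any-order Prediction).** Every distribution satisfies
$$r(p)\le\operatorname{ar}(p)\le(n+1)\,r(p)^{2\gamma}.$$
For every $n\ge2$, some distribution has $r(p)\le2$ and $\operatorname{ar}(p)\ge n$. For every $\ell\ge1$, some distribution on $3\ell$ variables has $r(p)\le5^\ell$ and $\operatorname{ar}(p)\ge6^\ell$.

Thus the optimal exponent of $r(p)$ lies between $\log_56>1.11$ and $2\gamma<3.17$.

## 3. Commutative Realizations

### 3.1 Spread and Approximate Degree

The matrices of Section 2 need not commute, since nothing constrains products in which a variable occurs twice. In this section we obtain commutativity by allowing an error.

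We work over $\mathbb C$. Put $H_i=\mathbb C^{X_i}$ and $H_B=\bigotimes_{i\in B}H_i$, with the standard inner products. The proof has three steps. We define the *spread* of a tensor and show that small spread implies approximate low degree (Lemma 7). We then approximate low-degree tensors of small cut rank by commutative realizations (Lemma 8). Finally, we express the two sides of a suitable partition through tensors of small spread (Lemma 9).

Let $\Pi_i^+$ and $\Pi_i^-$ be the projections of $H_i\otimes H_i$ onto its symmetric and antisymmetric subspaces. On $H_B\otimes H_B$, define
$$G_B(\lambda)=\bigotimes_{i\in B}(\Pi_i^++\lambda\Pi_i^-).$$
The projection $G_B(0)$ is the acceptance operator of the product test of Harrow and Montanaro (2013).

**Definition 5 (Spread).** The *spread* of a unit vector $\chi\in H_B$ is
$$\Gamma(\chi)=\langle\chi^{\otimes2},G_B(2)\chi^{\otimes2}\rangle\ge1.$$

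**Definition 6 (Components).** Given unit vectors $t_i\in H_i$, put $P_i=t_it_i^*$ and $Q_i=I-P_i$. For $S\subseteq B$, the *component of $\chi$ at $S$* is
$$\chi_S=\Bigl(\bigotimes_{i\in S}Q_i\otimes\bigotimes_{i\in B\setminus S}P_i\Bigr)\chi.$$

The components are orthogonal and sum to $\chi$. Tensors with components only at small sets resemble the almost-product states of Renner (2007), although we assume no symmetry.

**Lemma 7.** For every unit $\chi\in H_B$, there are unit vectors $t_i$ such that
$$\sum_S(5/4)^{|S|}\|\chi_S\|^2\le\Gamma(\chi)^3.$$

The next lemma combines color coding (Alon et al., 1995) with a tensor product of expectation semirings. We reduce that algebra by the apolar quotient, which also underlies the construction of Bhargava and Tengse (2024).

**Lemma 8.** Let $\chi\in H_B$ be a unit vector with cut ranks at most $r$. For any unit vectors $t_i$, any integer $k\ge1$, and any $\zeta>0$, there is $g\in H_B$ with
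$$\Bigl\|g-\sum_{|S|\le k}\chi_S\Bigr\|\le\zeta,\qquad c(g)\le\lceil e^k/\zeta^2\rceil\,4^kr.$$

### 3.2 Polynomial Commutative Approximation

**Lemma 9.** Let $\psi\in H_{[n]}$ be a unit vector with cut ranks at most $r$. Let $0<\eta\le1$ and $\Lambda=2r/\eta^4$. There is a partition $(A,B)$ with the following property. For every unit $\alpha\in H_A$, the contraction $(\alpha^*\otimes I)\psi$ is within distance $\eta$ of a sum $\sum_j\lambda_j\chi_j$ in which:

- there are at most $2r+1$ terms, and $\sum_j|\lambda_j|\le\Lambda^{1/4}$;
- each $\chi_j\in H_B$ is a unit vector with cut ranks at most $r$ and spread at most $\Lambda$.

The same partition has this property with $A$ and $B$ exchanged.

**Theorem 3 (Commutative Approximation).** Let $r=r(f)$ and $0<\varepsilon\le1$. There is a function $g$ with
$$\|f-g\|\le\varepsilon\|f\|,\qquad c(g)\le(6r/\varepsilon)^{500}.$$
If $f$ is real, then $g$ and its realization can be chosen real.

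*Proof.* Put $\psi=f/\|f\|$ and
$$\eta=\frac{\varepsilon}{6r},\qquad\zeta=\eta^3,\qquad k=\Bigl\lceil\frac{21\ln(1/\eta)}{\ln(5/4)}\Bigr\rceil.$$
Then $\eta\le1/6$, $\Lambda\le\eta^{-5}$, and $k\le95\ln(1/\eta)$. Take the partition of Lemma 9.

Let $\chi$ be any vector of spread at most $\Lambda$ supplied by that lemma. Lemma 7 gives
$$\sum_{|S|>k}\|\chi_S\|^2\le(4/5)^k\Lambda^3\le\zeta^2.$$
Lemma 8 therefore approximates $\chi$ within $2\zeta$. Since $2\zeta\Lambda^{1/4}\le\eta$, every contraction in Lemma 9 is within $2\eta$ of a function of commutative width at most
$$(2r+1)\lceil e^k\eta^{-6}\rceil4^kr\le\eta^{-9}(4e)^k\le\eta^{-237}.$$

Take the singular value decomposition $\psi=\sum_j\sigma_j\alpha_j\otimes\beta_j$ across $(A,B)$. It has at most $r$ terms. Both $\sigma_j\alpha_j$ and $\sigma_j\beta_j$ are contractions of $\psi$ by unit vectors. Let $a_j$ and $b_j$ be their approximations, and put
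$$g_0=\sum_{j:\ \sigma_j\ge2\eta}\sigma_j^{-1}\,a_j\otimes b_j.$$
A retained term has error at most $4\eta+4\eta^2/\sigma_j\le6\eta$. A discarded term has norm below $2\eta$. Hence $\|\psi-g_0\|\le6r\eta=\varepsilon$. By Lemma 1, $c(g_0)\le r\eta^{-474}\le\eta^{-475}$. Take $g=\|f\|g_0$.

If $f$ is real, replacing $g$ by its real part does not increase the error. Writing complex matrices as real matrices doubles the width and preserves commutativity. ∎

We have not optimized the exponent. The theorem also holds in $L^2(\omega)$ for any product distribution $\omega$ of full support, since multiplication by $\prod_i\sqrt{\omega_i(x_i)}$ changes neither $r$ nor $c$.

**Example 3 (Born Machines).** A Born machine (Han et al., 2018) is the distribution $|f(x)|^2/\|f\|^2$ defined by a tensor train $f$. The total variation distance between two such distributions is at most the sine of the angle between their amplitudes. Hence, if $f$ has bond dimension at most $r$ in every order, its distribution is within $\varepsilon<1$ of a Born machine with commuting matrices of size $(6r/\varepsilon)^{500}$.

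**Example 4 (Diagonal Matrices).** Diagonal realizations are sums of product tensors. They cannot replace commutative realizations in Theorem 3 if their total weight is to be polynomial. Let $f$ be the determinant of Example 2, so that $r\le2^n$ and $\|f\|=\sqrt{n!}$. By Hadamard's inequality, its inner product with a unit product tensor has modulus at most $1$ (cf. Derksen, 2016). Any combination of unit product tensors within $1/2$ of $f/\|f\|$ therefore has total absolute weight at least $\sqrt{n!}/2$, which is superpolynomial in $r$.

## 4. Conclusion

We have shown that the worst cut rank determines, up to a polynomial, the size of a single model for all orders. This characterizes the queries that admit small expectation semirings, and it bounds the cost of any-order prediction for linear models. Up to an $L^2$ error, commutative semirings already suffice.

These results concern the size of representations with signed weights. They do not provide nonnegative realizations or algorithms for learning from samples. The optimal exponents remain open, as does the exact inequality $c(f)\le\operatorname{poly}(n,r(f))$.

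## Appendix A. Proof of Lemma 3

For each $T$ and each $\mu$ supported in $T$, let $\Phi_{T,\mu}(e)$ be the matrix whose columns are the classes of $e_\nu^T$ in a fixed basis of $V_T/I_T$. Here $\nu$ ranges over the indices supported in $T$ with $\nu\le\mu$. Choose a largest minor that is not identically zero in $e$, with the empty minor equal to $1$.

Let $\Delta$ be the product of these minors and of the determinants $\det(e_{i,0},e_{i,1},\dots)$. Every column is homogeneous of degree $0$ or $1$ in each $e_{i,a}$, so $\Delta$ is homogeneous in each vector. If $\Delta(e)\ne0$, the vectors form bases and every $\Phi_{T,\mu}$ attains its maximum rank at $e$.

We use the following fact: if $\operatorname{rank}(\Phi+s\Phi')\le\operatorname{rank}\Phi$ for all $s$, then $\Phi'(\ker\Phi)\subseteq\operatorname{im}\Phi$. To see it, suppose that $\Phi z=0$ and $\Phi'z\notin\operatorname{im}\Phi$. Let $\Phi z_1,\dots,\Phi z_q$ be a basis of the image. For all but finitely many $s$, the vectors $(\Phi+s\Phi')z_j$ and $\Phi'z$ are independent. For $s\ne0$ they all lie in the image of $\Phi+s\Phi'$, a contradiction.

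Now let $\mu\in D_T$ with $\mu_i=a>0$, and let $\mu'$ be obtained by setting this coordinate to $0$. Suppose that $\mu'\notin D_T$. Then $\Phi=\Phi_{T,\mu'}(e)$ has a kernel vector $z$ with $z_{\mu'}=1$. Replacing $e_{i,0}$ by $e_{i,0}+se_{i,a}$ changes $\Phi$ to $\Phi+s\Phi'$. With $\mathbf 1_i$ the $i$th unit tuple,
$$\Phi'z\equiv e_\mu^T+\sum_{\nu<\mu',\ \nu_i=0}z_\nu\,e^T_{\nu+a\mathbf 1_i}\pmod{I_T}.$$
By the fact, this vector lies in $\operatorname{im}\Phi$. All indices $\nu+a\mathbf 1_i$ in the sum, and all column indices of $\Phi$, precede $\mu$. This contradicts $\mu\in D_T$. ∎

## Appendix B. Proof of Lemma 4

Write $F(D)$ for the sum, and induct on the number of coordinates. The case of no coordinates is immediate. Let $D^a$ be the slice of $D$ with last coordinate $a$, with that coordinate deleted. Each slice is closed, and $D^a\subseteq D^0$. Thus
$$F(D)=F(D^0)+2\sum_{a\ge1}F(D^a)\le|D^0|^\gamma+2\sum_{a\ge1}|D^a|^\gamma.$$
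For $s\ge y\ge0$, we have $s^\gamma+2y^\gamma\le(s+y)^\gamma$. Indeed, equality holds at $s=y$, and $(s+y)^\gamma-s^\gamma$ is nondecreasing in $s$. Applying this inequality to the slices one at a time gives $F(D)\le|D|^\gamma$. ∎

## Appendix C. Proof of Lemma 6

For $T\supseteq B$, say that a row vector $z\in\mathbb F^{\mathcal C_A}$ *represents* $y\in V_T$ if $z_\nu=0$ whenever $\operatorname{supp}\nu\not\subseteq T$, and
$$y\equiv\sum_\nu z_\nu e_\nu^T\pmod{I_T}.$$

We claim that every index $\mu$ has a vector $\rho(\mu)$ that represents $e_\mu^T$ simultaneously for all $T\supseteq T_0$, where $T_0=B\cup\operatorname{supp}\mu$. We induct on $\mu$.

If $\mu\in\mathcal C_A$, take the unit vector at $\mu$. Otherwise $\mu\notin D_{T_0}$, so
$$e_\mu^{T_0}\equiv\sum_{\nu<\mu,\ \operatorname{supp}\nu\subseteq T_0}\lambda_\nu e_\nu^{T_0}\pmod{I_{T_0}}.$$
By (1), tensoring with $e_0^{T\setminus T_0}$ gives the same relation on every $T\supseteq T_0$. Each such $T$ contains $B\cup\operatorname{supp}\nu$. Hence $\rho(\mu)=\sum_\nu\lambda_\nu\rho(\nu)$ proves the claim.

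For $i\in A$, define row $\nu$ of $M_i(e_{i,a})$ to be $\rho(\nu+a\mathbf 1_i)$ if $\nu_i=0$, and zero otherwise. Extend $M_i$ linearly to $V_i$. Define $u(y)$ by linear extension of $e_\mu^B\mapsto\rho(\mu)$, and put $v_\nu=f(e_\nu^{[n]})$.

Suppose that $z$ represents $y\in V_T$ and $i\notin T$. Every $\nu$ with $z_\nu\ne0$ has $\nu_i=0$, and
$$e_\nu^T\otimes e_{i,a}=e_{\nu+a\mathbf 1_i}^{T\cup\{i\}}.$$
By the claim, (1), and linearity, $zM_i(x)$ represents $y\otimes x$.

Starting from $y\in V_B$, it follows that $z=u(y)\prod_{i\in U}M_i(x_i)$ represents $y\otimes x_U$ for every ordering. The functional $f(\,\cdot\otimes e_0^{A\setminus U})$ vanishes on $I_{B\cup U}$ and sends $e_\nu^{B\cup U}$ to $v_\nu$. Applying it gives the stated value of $zv$. ∎

## Appendix D. Proof of Theorem 2

**1) General bounds.** Clearly $\operatorname{ar}(p)\ge w(p)\ge r(p)$.

Take $e$ with $\Delta(e)\ne0$ for $f=p$. Put $o_i=\sum_{x\in X_i}x\in V_i$. Let $e(s)$ be obtained by replacing every $e_{i,0}$ with $o_i+se_{i,0}$. By homogeneity, the leading coefficient of $\Delta(e(s))$ is $\Delta(e)$. Hence there are distinct $s_0,\dots,s_n$ for which $e(s_j)$ is admissible.

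For each $s_j$, equation (2) gives a family of width at most $r(p)^{2\gamma}$ that computes the value at $s_j$ of
$$q_{x_U}(s)=p\Bigl(x_U\otimes\bigotimes_{i\notin U}(o_i+se_{i,0})\Bigr).$$
This polynomial has degree at most $n$, and $q_{x_U}(0)=p(x_U)$. The Lagrange weights that recover its value at $0$ do not depend on $U$ or $x_U$. A weighted direct sum of the $n+1$ families proves the upper bound.

**2) The factor $n$.** Let $p(x)=2^{-n}\bigl(1+\prod_i(-1)^{x_i}\bigr)$ on $\{0,1\}^n$, so that $r(p)\le2$. Given a model, put $Z_i=M_i(0)-M_i(1)$. For $1\le j\le k\le n$,
$$(uZ_1\cdots Z_j)(Z_{k+1}\cdots Z_nv)=\mathbb E_p\prod_{i\le j\text{ or }i>k}(-1)^{x_i}=\delta_{jk}.$$
The $n\times n$ matrix of these products is triangular with unit diagonal. Its rank $n$ is at most the width.

**3) The exponent.** On a five-element set, choose real functions $\phi_1,\dots,\phi_4$ that are orthonormal and have mean zero under the uniform distribution. Let $\phi$ be their column vector, and let $C$ be an invertible real skew-symmetric $4\times4$ matrix. For small $\delta>0$,
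$$q(x_1,x_2,x_3)=5^{-3}\Bigl(1+\delta\sum_{i<j}\phi(x_i)^{\mathsf T}C\phi(x_j)\Bigr)$$
is a distribution. Every cut has a side with at most one variable, so $r(q)\le5$. Hence $p=q^{\otimes\ell}$ has $r(p)\le5^\ell$.

Let $R$ be the $3\times3$ matrix $R_{ij}=\operatorname{sign}(j-i)$, which has rank $2$. For $i\ne j$,
$$\mathbb E_q\,\phi_a(x_i)\phi_b(x_j)=\delta R_{ij}C_{ab}.$$

Given a model of width $d$ for $p$, put $Z_{t,i,a}=\sum_x\phi_a(x)M_{t,i}(x)$, where $(t,i)$ is variable $i$ of copy $t$. Define a matrix with rows and columns indexed by $[3]^\ell\times[4]^\ell$ by
$$Y_{(i,a),(j,b)}=\Bigl(u\prod_tZ_{t,i_t,a_t}\Bigr)\Bigl(\prod_tZ_{t,j_t,b_t}\;v\Bigr).$$
Its rank is at most $d$. If $i_t\ne j_t$ for all $t$, its entry is $\prod_t\delta R_{i_tj_t}C_{a_tb_t}$.

Multiply $Y$ entrywise by the matrix with entries $\prod_tR_{i_tj_t}$, which has rank $2^\ell$ and vanishes at all other positions. The result has rank at most $2^\ell d$. Up to a reordering of indices it equals $(\delta R'\otimes C)^{\otimes\ell}$, where $R'$ has zero diagonal and ones elsewhere. Both $R'$ and $C$ are invertible, so $12^\ell\le2^\ell d$. ∎

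## Appendix E. Proof of Lemma 7

Write $\Gamma=\Gamma(\chi)$. Let $\rho_i$ be the partial trace of $\chi\chi^*$ over all factors except $i$, and let $t_i$ be a unit eigenvector for its largest eigenvalue.

The commuting projections $\Pi_i^\pm$ split $\chi^{\otimes2}$ into orthogonal pieces. Their squared norms define a random set $Y$ of antisymmetric positions, with
$$\Gamma=\mathbb E\,2^{|Y|},\qquad\Pr(i\in Y)=\tfrac12\bigl(1-\operatorname{tr}\rho_i^2\bigr).$$
Since $\lambda_{\max}(\rho_i)\ge\operatorname{tr}\rho_i^2$, Jensen's inequality gives
$$\sum_S|S|\,\|\chi_S\|^2=\sum_i\bigl(1-\lambda_{\max}(\rho_i)\bigr)\le2\,\mathbb E|Y|\le2\log_2\Gamma.$$
Put
$$Z(\lambda)=\sum_S\lambda^{|S|}\|\chi_S\|^2=\Bigl\langle\chi,\bigotimes_i(P_i+\lambda Q_i)\chi\Bigr\rangle.$$
A second use of Jensen's inequality gives $Z(1/2)\ge\Gamma^{-2}$.

We claim that
$$0\preceq\bigl(P_i+\tfrac12Q_i\bigr)\otimes\bigl(P_i+\tfrac54Q_i\bigr)\preceq\Pi_i^++2\Pi_i^-.\tag{3}$$
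Both operators preserve each subspace in the following orthogonal decomposition.

- On the line through $t_i\otimes t_i$, both equal $1$.
- On $t_i^\perp\otimes t_i^\perp$, the first equals $5/8$ and the second is at least $1$.
- For each $y$ in an orthonormal basis of $t_i^\perp$, take the plane with basis $(t_i\otimes y\pm y\otimes t_i)/\sqrt2$. There the second minus the first is
$$\begin{pmatrix}1&0\\0&2\end{pmatrix}-\frac18\begin{pmatrix}7&3\\3&7\end{pmatrix}=\frac18\begin{pmatrix}1&-3\\-3&9\end{pmatrix}\succeq0.$$

This proves (3). Inequalities between positive semidefinite operators are preserved by tensor products. Taking the product over $i$ and evaluating at $\chi^{\otimes2}$ gives $Z(1/2)Z(5/4)\le\Gamma$. Hence $Z(5/4)\le\Gamma^3$. ∎

## Appendix F. Proof of Lemma 8

**1) Sampling.** Let $\kappa\colon B\to[k]$ be uniformly random. It is injective on a given set of size $j\le k$ with probability $p_j\ge k!/k^k\ge e^{-k}$. Put
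$$\chi^\kappa=\sum_{S:\ \kappa\text{ injective on }S}\chi_S/p_{|S|}.$$
Then $\mathbb E\chi^\kappa=\sum_{|S|\le k}\chi_S$, and orthogonality gives $\mathbb E\|\chi^\kappa\|^2\le e^k$. An average of $\lceil e^k/\zeta^2\rceil$ independent copies has mean squared error at most $\zeta^2$. Some choice of the copies therefore has error at most $\zeta$.

It remains to show that $c(\chi^\kappa)\le4^kr$. For $J\subseteq[k]$, let $\chi^{\kappa,J}$ be the sum of the $\chi_S$ for which $\kappa$ maps $S$ bijectively onto $J$. Since $\chi^\kappa=\sum_J\chi^{\kappa,J}/p_{|J|}$, Lemma 1 reduces the task to proving $c(\chi^{\kappa,J})\le2^kr$.

**2) Grouping by color.** Write $t_T=\bigotimes_{i\in T}t_i$ and $B_l=\kappa^{-1}(l)$. Put
$$E_l=\bigoplus_{i\in B_l}t_i^\perp\otimes t_{B_l\setminus\{i\}}\subseteq H_{B_l}.$$
Project block $l$ of $\chi$ onto $E_l$ when $l\in J$, and contract it with $t_{B_l}^*$ otherwise. This gives a tensor $h\in\bigotimes_{l\in J}E_l$. Each map acts on a single block, so $h$ has rank at most $r$ across every bipartition of $J$.

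For $i\in B_l$ and $x\in X_i$, let $\xi_{i,x}\in E_l^*$ send $y\otimes t_{B_l\setminus\{i\}}$ to $y(x)$ for $y\in t_i^\perp$, and vanish on the other summands. If $\kappa$ maps $S$ bijectively onto $J$, then
$$\chi_S(x)=h\Bigl(\bigotimes_{i\in S}\xi_{i,x_i}\Bigr)\prod_{i\in B\setminus S}t_i(x_i).\tag{4}$$

**3) The algebra.** Make $\mathbb C\oplus E_l^*$ a commutative algebra by declaring that any two elements of $E_l^*$ have product zero. Put
$$\mathcal A=\bigotimes_{l\in J}(\mathbb C\oplus E_l^*)=\bigoplus_{J'\subseteq J}\ \bigotimes_{l\in J'}E_l^*.$$
Let the functional $L$ equal $h$ on the summand $J'=J$ and vanish on the others. Put $a_i(x)=t_i(x)+\xi_{i,x}$ if $\kappa(i)\in J$, and $a_i(x)=t_i(x)$ otherwise. Expanding the product and using (4) gives
$$L\Bigl(\prod_{i\in B}a_i(x_i)\Bigr)=\chi^{\kappa,J}(x).$$

The functional $L$ vanishes on the ideal $\mathcal I=\{a:L(ab)=0\text{ for all }b\}$, so the same identity holds in $\mathcal A/\mathcal I$. The dimension of this quotient is the rank of the form $(a,b)\mapsto L(ab)$. That form pairs the summand $J'$ only with the summand $J\setminus J'$, through a flattening of $h$. Its rank is therefore at most $2^kr$. ∎

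## Appendix G. Proof of Lemma 9

**1) The partition.** For a uniformly random partition $(A,B)$,
$$\mathbb E\bigl[G_A(0)\otimes G_B(2)\bigr]=\bigotimes_i(\Pi_i^++\Pi_i^-)=I.$$
The same holds with $A$ and $B$ exchanged. The two nonnegative quadratic forms at $\psi^{\otimes2}$ thus have expected sum $2$. Fix a partition for which
$$\bigl\langle\psi^{\otimes2},\bigl(G_A(0)\otimes G_B(2)\bigr)\psi^{\otimes2}\bigr\rangle\le2\tag{5}$$
and the exchanged inequality both hold. By symmetry, it suffices to treat $B$.

Let $W=\{(z^*\otimes I)\psi:z\in H_A\}$. Then $\dim W\le r$. Every vector of $W$ has cut ranks at most $r$, because contraction cannot increase rank. Let $\mathcal K$ consist of $0$ and the unit vectors of $W$ with spread at most $\Lambda$.

**2) Vectors of small spread.** Let $\phi\in H_B$ be a unit vector, and suppose that $y=(I\otimes\phi^*)\psi$ has norm greater than $\eta$. We claim that some $\chi\in\mathcal K$ has $|\langle\phi,\chi\rangle|\ge\Lambda^{-1/4}$.

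For $i\in A$, take independent circular complex Gaussian vectors $z_i$ with covariance $2^{-1/2}I$. Their fourth moments give $\mathbb E(z_iz_i^*)^{\otimes2}=\Pi_i^+$. Put $z=\bigotimes_iz_i$ and $\chi_z=(z^*\otimes I)\psi$. By (5),
$$\mathbb E\,\langle\chi_z^{\otimes2},G_B(2)\chi_z^{\otimes2}\rangle\le2.$$

For $T\subseteq A$, let $\rho_T$ be the partial trace of $yy^*$ over $A\setminus T$. It has trace $\|y\|^2$ and rank at most $r$, so $\operatorname{tr}\rho_T^2\ge\|y\|^4/r$. Writing each $\Pi_i^+$ as the average of the identity and the swap, we get
$$\mathbb E|\langle\phi,\chi_z\rangle|^4=\langle y^{\otimes2},G_A(0)y^{\otimes2}\rangle=2^{-|A|}\sum_{T\subseteq A}\operatorname{tr}\rho_T^2>\frac{\eta^4}{r}=\frac2\Lambda.$$

Consequently, some $z$ satisfies
$$\Lambda|\langle\phi,\chi_z\rangle|^4>\langle\chi_z^{\otimes2},G_B(2)\chi_z^{\otimes2}\rangle.$$
In particular $\chi_z\ne0$. Its normalization $\chi$ satisfies
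$$\Lambda\ge\Lambda|\langle\phi,\chi\rangle|^4>\Gamma(\chi)\ge1,$$
which proves the claim.

**3) Separation.** The set $\mathcal Q=\Lambda^{1/4}\operatorname{conv}\mathcal K$ is compact and convex. It contains $0$ and is invariant under multiplication by phases. Suppose that $b=(\alpha^*\otimes I)\psi$ is farther than $\eta$ from $\mathcal Q$. The unit vector $\phi$ pointing from the nearest point of $\mathcal Q$ toward $b$ then satisfies
$$\operatorname{Re}\langle\phi,b\rangle>\eta+\max_{q\in\mathcal Q}\operatorname{Re}\langle\phi,q\rangle\ge\eta.$$
Since $\|(I\otimes\phi^*)\psi\|\ge|\langle\phi,b\rangle|>\eta$, part 2 shows that the maximum is at least $1$. This contradicts $\|b\|\le1$.

Hence $b$ is within $\eta$ of a point of $\mathcal Q$. The real dimension of $W$ is at most $2r$, so Carathéodory's theorem writes that point as $\Lambda^{1/4}$ times a convex combination of at most $2r+1$ elements of $\mathcal K$. ∎
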